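# The Query Complexity of Gradient Sketching on Every Convex Body, up to Logarithms and One Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient sketching methods see a function only through directional derivatives. They can profit from the spectrum of the smoothness matrix and from the structure that a regularizer imposes on the solution. We determine how much can be gained from the two together.

Let $f$ be convex and $\mathbf M$-smooth for a known matrix $\mathbf M$, let $\varphi$ be a known convex regularizer, and suppose that $f+\varphi$ has a minimizer in a known convex body $K\subset\mathbb R^d$. Let $H(\delta)$ be the metric entropy of $K$ in the $\mathbf M$-norm. We show that a randomized algorithm finds an $\varepsilon$-minimizer with

$$\widetilde{O}\Big(d+\sup_{\delta>0}\,H(\delta)\min\{H(\delta),\,\delta/\sqrt\varepsilon\}\Big)$$

exact directional derivatives. When $\varphi$ is zero or the indicator of $K$, this is optimal for every $K$, $\mathbf M$ and $\varepsilon$, up to logarithmic factors and the additive cost $d$ of one gradient. The algorithm is a cutting-plane method that reads its cuts through sketches. Only queries are counted: the algorithm is not computationally efficient.

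## 1. Introduction

We study the composite problem

$$\min_{x\in\mathbb R^d}F(x)=f(x)+\varphi(x),\tag{1}$$

where $f$ is smooth and convex and $\varphi$ is a known convex function. The algorithm learns about $f$ through sketches $u^\top\nabla f(x)$, one number at a time.

Wang, Ye, Dai and Tsang (2024) describe two ways in which Gaussian sketches improve on worst-case rates. Without a regularizer, their complexity depends on the trace of the smoothness matrix $\mathbf M$. With a regularizer that confines the solution to a subspace, they state a rate in terms of the dimension of that subspace. They ask how the two effects interact, and whether sparsity gives a similar gain.

A subspace is only one kind of structure. An $\ell_1$ ball or a set of monotone vectors has full dimension but is thin in most directions. This suggests a general question: *for given $\mathbf M$ and a given convex set containing the solution, how many sketches are needed?* We answer it in terms of the covering numbers of the preconditioned set $\mathbf M^{1/2}K$.

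### 1.1. Literature Review

**Upper bounds.** SEGA (Hanzely et al., 2018) and the accelerated method of Hanzely et al. (2020) handle nonseparable regularizers by variance reduction. The latter also exploits subspace constraints.

Suppose the minimizer is in the Euclidean unit ball. Accelerated coordinate descent with importance sampling takes $O(\sum_i\sqrt{\mathbf M_{ii}/\varepsilon})$ queries (Allen-Zhu et al., 2016). Yue et al. (2023) study related spectral rates for Gaussian directions. Omiya et al. (2026) obtain $O(\sqrt{d\,\mathrm{tr}(\mathbf M)/\varepsilon})$ with Gaussian sketches and ask for distributions adapted to $\mathbf M$. Gorbunov et al. (2022) give rates for $\ell_p$ balls.

Cutting-plane methods use $\widetilde O(d^2)$ queries. Nesting them with accelerated methods multiplies the two iteration counts (Gladin et al., 2021). For full gradients, Loginov et al. (2026) settle the $\ell_1$ ball with a level method that retains all its cuts.

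**Lower bounds.** The closest work is that of Dorn et al. (2026). They prove a tight lower bound for quadratics on the Euclidean ball, and transfer it to other sets through linear images that contain balls. They match known upper bounds for $\ell_p$ balls with $1\le p\le2$ in certain accuracy ranges, and record a gap for general sets. Our lower bound follows from their theorem and a version of their transfer. The main new result here is the upper bound.

**Borrowed ideas.** We use the following earlier ideas:

- centroid cuts (Levin, 1965);
- freezing dangerous directions, as in discrepancy minimization (Lovett and Meka, 2015);
- dyadic aggregation of noisy measurements (Dwork et al., 2010);
- description length as a guard against adaptivity (Dwork et al., 2015);
- the dimension-halving argument of Milman and Pisier (1987);
- stochastic localization (Eldan, 2013), as applied by Bizeul and Klartag (2025).

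Our contributions are as follows.

- We characterize the query complexity for every convex body, known smoothness matrix and accuracy, up to logarithms and an additive $d$ (Theorem 4.8). The upper bound holds for every convex regularizer. The lower bound holds for the zero and indicator regularizers.
- We give a cutting-plane method that handles $k$ unrestricted directions together with a set of Gaussian width $k$, on which the cuts have bounded slope. It uses $\widetilde O(k)$ cuts and $\widetilde O(k^2)$ scalar measurements in total (Theorem 4.6).
- We obtain new rates in concrete cases. For the $\ell_1$ ball with $\mathbf M=\mathrm{diag}(i^{-3})$, for example, $\widetilde O(d+\varepsilon^{-1/3})$ queries suffice (Corollary 5.1).

## 2. Notation and Assumptions

The norm $\|\cdot\|$ is Euclidean, $\|x\|_{\mathbf M}^2=x^\top\mathbf Mx$, and $\xi$ is a standard Gaussian vector. The orthogonal projection onto a subspace $V$ is $P_V$. For a compact set $Z$, the support function and Gaussian width are

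$$h_Z(x)=\max_{\theta\in Z}\langle\theta,x\rangle,\qquad w(Z)=\mathbb E\,h_Z(\xi).$$

If $0\in Z$, every point of $Z$ has norm $O(w(Z))$. Projections do not increase the width. Constants in $O(\cdot)$ are absolute.

**Assumption 2.1.** The function $f$ is convex and differentiable. For a known $\mathbf M\succ0$ and all $x,y\in\mathbb R^d$,

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|y-x\|_{\mathbf M}^2.$$

**Assumption 2.2.** The function $\varphi$ is known, proper, closed and convex. The objective $F$ has a minimizer $x^*$ in a known convex body $K$.

A query returns $u^\top\nabla f(x)$ for chosen $x,u\in\mathbb R^d$. All other computation is free. Let $\mathcal Q_\varphi$ be the least query budget with which a randomized algorithm finds an $\varepsilon$-minimizer of $F$ with probability at least $3/4$, for every admissible $f$.

Let $D$ be the $\mathbf M$-diameter of $K$. Let $H(\delta)$ be the logarithm of the least number of $\mathbf M$-balls of radius $\delta$ that cover $K$. Define

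$$\mathcal N=\sup_{\delta>0}H(\delta)\min\{H(\delta),\delta/\sqrt\varepsilon\}.\tag{2}$$

Tildes hide absolute constants and fixed powers of $\log(3d+D^2/\varepsilon)$.

## 3. The Sketched Cutting-Plane Algorithm

We reduce problem (1) to the following *cut game*.

Fix a subspace $V_0$, and put $E=V_0^\perp$ and $P=P_E$. Fix a symmetric compact convex set $K_0\subset E$ and numbers $k,R\ge1$ with

$$\dim V_0\le k,\qquad w(K_0)\le k.$$

A *target* is a point $y$ with $Py\in K_0$ and $\|y-Py\|\le R$. Let $\ell\ge\log(dkR)$ be an integer that exceeds a large absolute constant.

In round $t$ the player announces a point $z_t$. An adversary who knows the past then fixes a hidden vector $g_t$ with $\|g_t\|\le R$ and $\|Pg_t\|\le1$. From then on the player may query inner products with $g_t$. The player *wins* if no target satisfies

$$\langle g_t,z_t-y\rangle\ge\ell\quad\text{for all }t.\tag{3}$$

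### 3.1. Algorithm Description

Let $n=2^J$ be the least power of two with $n\ge\ell^4k$, and set

$$B=\ell^3,\qquad T=Bn,\qquad\Lambda=T^2R.$$

Then $J$, $\log T$ and $\log\Lambda$ are $O(\ell)$. The algorithm makes $T$ steps, grouped into $n$ *leaves* of $B$ steps each. A *window* of level $j$ is a dyadic interval of $p=2^j$ leaves.

The matrix $\mathbf G$ has rows $g_t$. The matrix $\widetilde{\mathbf G}$ has known rows $\tilde g_t\in E$ of norm at most one, constructed in Section 3.2.

The algorithm has two parts. The *engine* produces weights $\mu$ on the cuts such that $\langle\mathbf G^\top\mu,y\rangle$ is very negative whenever (3) holds. The *controller* keeps this inner product small in absolute value for all targets.

**The engine.** It stores a matrix $\mathbf C$ with one row per cut, offsets $b$, and a vector $\vartheta$ with one entry per column. For a standard Gaussian $\zeta$, define

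$$\Psi(s)=\log\mathbb E\big[e^{\langle\vartheta,\zeta\rangle}\mathbf 1\{\mathbf C\zeta\le b+s\}\big].$$

It also stores a concave function $U$ and an integer *debt* $r$. Put

$$\mu=\nabla U(0),\qquad m=\vartheta-\mathbf C^\top\mu.$$

Vectors are padded with zeros when rows or columns are added.

Each column has a *label* $(v,\tilde v)\in\mathbb R^d\times E$. Its entry in any later row $t$ is $\langle g_t,v\rangle+\langle\tilde g_t,\tilde v\rangle$.

Initially there are no rows, and $\vartheta$, $U$ and $r$ are zero. The initial columns have labels $(0,e)$ for $e$ in an orthonormal basis of $E$, and $(\Lambda e,0)$ for $e$ in an orthonormal basis of $V_0$. There are three operations.

- **Freeze** a labelled column $c$. Append $c$ to $\mathbf C$ and append $\alpha=\langle c,\mu\rangle$ to $\vartheta$. Replace $U(s)$ by $\max_{u\in\mathbb R}\{U(s-uc)+\alpha u-u^2/2\}$. Increase $r$ by $\lceil\frac12\log(1+\|c\|^2)\rceil$.
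- **Relax**, if $r\ge1$. Replace $U$ by $U+(\Psi-U)/r$, and then decrease $r$ by one.
- **Cut**, if $r=0$. Announce $z_t=\sum_im_i(v_i+\tilde v_i)$, summing over columns, and put $\tilde z_t=\sum_im_i\tilde v_i$. Construct $\tilde g_t$ with $\langle\tilde g_t,\tilde z_t\rangle=\langle g_t,\tilde z_t\rangle$. Append the new row, with $b_t=\langle g_t,z_t\rangle$. Append a *private* column that is one in this row and zero above it, with label $(0,0)$ and $\vartheta$-entry zero. Set $U=\Psi$.

A *step* is a relax or a cut. The columns of $V_0$ and the frozen columns are called *heavy*.

**The controller.** It works in $E$. Put $K_1=\ell^4K_0$ and $h=h_{K_1}$, so that $w(K_1)\le n$. For $a\in E$ and $\mathbf Q\succ0$, define

$$\Phi(a,\mathbf Q)=\min_{X:\ \mathbb EX=0}\Big\{\mathbb E\,h(a+X)+\mathrm{KL}\big(X\,\|\,N(0,\mathbf Q^{-1})\big)\Big\}.\tag{4}$$

By the Gibbs variational principle, the minimizer has density proportional to

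$$\exp\big(-h(a+x)+\langle v,x\rangle-\tfrac12x^\top\mathbf Qx\big),\tag{5}$$

where $v$ is the unique vector that makes the mean zero.

The controller stores a subspace $V\subset E$, initially zero. For each level $1\le j\le J$ it stores a pair $(a_j,\mathbf Q_j)$, initially $(0,\mathbf I)$. It *opens* a window $W$ of level $j\ge1$ as follows.

1. Let $X$ be the minimizer for $(a_j,\mathbf Q_j)$. Suppose some $u$ has $u^\top\mathbf Q_j^{-1}u=1$ and $\operatorname{Var}\langle u,X\rangle<1/2$. Then add $uu^\top$ to $\mathbf Q_j$, add $u$ to $V$, and repeat. Each such update is a *repair*.
2. Add the final vector $v$ of (5) to $V$.
3. Let $\Theta_W$ be the finite test set that Lemma 4.2 gives for $\mathbf Q_j^{1/2}X$ and $p=2^j$.

For a leaf put $\Theta_W=\{0\}$. Write $W^+$ for the parent of $W$. For the root put $\Theta_{W^+}=K_1$.

Once all windows starting at the same time as $W$ are open, let $\Pi_W$ be the projection onto $E\cap V^\perp$. Define

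$$Z_W=\Pi_W\operatorname{conv}(\pm\Theta_W\cup\pm\Theta_{W^+}).$$

Lemma 4.2 gives $w(Z_W)\le\omega_p:=c_0\ell p$ for an absolute constant $c_0$.

Put $\rho=c_1B$ and $\beta=c_2B\ell^2$, with absolute constants fixed in Appendix B.5. Let $\mathcal A_W$ be a net of the ball of radius $\rho\sqrt p$ in the range of $\Pi_W$, at distance $\rho\omega_p$ in the seminorm $h_{Z_W}$. By Lemma A.1 we can take $\log|\mathcal A_W|=O(p)$.

For a leaf put $\bar A_W=0$. To *close* a window $W$ of level $j\ge1$, the controller receives a point $\bar A_W\in\mathcal A_W$. With $W_1,W_2$ the two halves of $W$, it updates

$$a_j\leftarrow a_j+R_W/\beta,\qquad R_W=\bar A_W-\bar A_{W_1}-\bar A_{W_2}.\tag{6}$$

All its choices are made by fixed rules. It is therefore deterministic, and it has $e^{O(nJ)}$ possible input sequences. Hence the family $\mathcal Z$ of all sets $Z_W$ that can ever arise is fixed in advance and satisfies $|\mathcal Z|\le e^T$.

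> **Algorithm 1: Sketched cutting planes.** For each of the $n$ leaves:
>
> 1. Open the windows that start here. Extend an orthonormal basis of $V$. For each new basis vector $v$, freeze $\Lambda\mathbf Gv$ with label $(\Lambda v,0)$.
> 2. Make $B$ steps, and let $\delta$ be the resulting change in $\mu$.
> 3. Freeze $\Lambda(\delta+\widetilde{\mathbf G}\widetilde{\mathbf G}^\top\delta)$ with label $(0,\Lambda\widetilde{\mathbf G}^\top\delta)$.
> 4. Close the windows that end here, shortest first, using the inputs defined below.
>
> Stop with failure if more than $T$ heavy columns would be needed.

### 3.2. Gaussian Sketching View

An $s$-sample sketch of $g$ is $\frac1s\sum_{i\le s}u_iu_i^\top g$, where the $u_i$ are fresh standard Gaussians in $E$. It costs $s$ queries and has mean $Pg$. We use sketches in two ways.

First, each new cut receives a $T$-sample sketch $\hat g_t$. Lemma 4.4 turns it into the vector $\tilde g_t$.

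Second, let $\Delta_W$ be the change in $\mu$ during a window $W$ of $p$ leaves, and put

$$A_W=P\mathbf G^\top\Delta_W.$$

When $W$ closes, we take a fresh $p$-sample sketch of every cut and combine these sketches with weights $\Delta_W$. This gives an estimate $\hat A_W$. The input $\bar A_W$ is the point of $\mathcal A_W$ nearest to $\hat A_W$ in the seminorm $h_{Z_W}$.

Fresh sketches are used because the weight of an old cut changes over time and may become correlated with the noise in its first sketch. We can afford only polylogarithmic noise per coordinate in each window, and we need the same accuracy for the sum of all windows. The potential (4) prevents these errors from accumulating.

## 4. Main Theoretical Results

The first lemma describes the engine.

**Lemma 4.1.** *Freezing does not change $\mu$. Each step changes $\mu$ by a vector $\delta$ with $\|\mathbf C^\top\delta\|\le2$. All announced points have norm $e^{O(\ell)}$. If the run ends after $T$ steps with $q$ heavy columns, then every $y$ satisfying (3) obeys*

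$$\langle\mathbf G^\top\mu,y\rangle\le-0.45\,T+O(q\ell).$$

The next lemma is the key geometric fact. For a random vector $X$, define

$$I_X(b)=\sup_\theta\{\langle\theta,b\rangle-\log\mathbb Ee^{\langle\theta,X\rangle}\}.$$

This is the relative entropy needed to move the mean of $X$ to $b$. It can be enormous for a short vector $b$. The lemma says that a test set of small Gaussian width detects all such vectors.

**Lemma 4.2.** *Let $X$ have density proportional to $e^{-\psi(x)-\|x\|^2/2}$ on $E$, with $\psi$ finite and convex. Assume $\mathbb EX=0$ and $\operatorname{Cov}X\succeq\frac12\mathbf I$. For each $p\ge1$ there is a finite set $\Theta\ni0$ with $w(\Theta)=O(\ell p)$ such that, for an absolute constant $C$,*

$$h_\Theta(b)+C\ell\sqrt p\,\|b\|\le p\quad\Longrightarrow\quad I_X(b)\le p.$$

**Lemma 4.3.** *We have $\Phi(a,\mathbf Q)\ge h(a)\ge0$ and $\Phi(0,\mathbf I)\le n$. A repair decreases $\Phi$ by at least $0.09$. With $X$ and $v$ as in (5),*

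$$\Phi(a+b,\mathbf Q)\le\Phi(a,\mathbf Q)+\langle v,b\rangle+I_X(b).$$

**Lemma 4.4.** *The vectors $\tilde g_t$ can be chosen online, with $\|\tilde g_t\|\le1$ and $\langle\tilde g_t,\tilde z_t\rangle=\langle g_t,\tilde z_t\rangle$, so that the following holds with probability at least $1-2e^{-T}$. For all $Z\in\mathcal Z$ and $\theta\in Z$,*

$$\|(\mathbf G-\widetilde{\mathbf G})\theta\|=O\big(\|\theta\|+\ell\,w(Z)/\sqrt T\big).$$

These four lemmas give the guarantee of the controller.

**Lemma 4.5.** *With probability at least $1-e^{-\ell}$, Algorithm 1 ends with $O(n\ell)$ heavy columns and*

$$h(P\mathbf G^\top\mu)=O(\ell^3T),\qquad\|P_{V_0}\mathbf G^\top\mu\|\le2T/\Lambda.$$

**Theorem 4.6.** *Algorithm 1 uses at most $T\le2\ell^7k$ cuts and $O(T^2)$ queries. It wins the cut game with probability at least $1-e^{-\ell}$.*

To apply this theorem we decompose $K$ into blocks. The same decomposition supplies the hard instances.

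**Lemma 4.7.** *Let $\mathbf M=\mathbf I$. There are subspaces $\mathbb R^d=E_0\supset E_1\supset\dots\supset\{0\}$ with dimensions $n_{i+1}=\lfloor n_i/2\rfloor$, and radii $r_i>0$, such that the following hold whenever $n_i\ge1$.*

*(a) The block $Y_i=E_i\cap E_{i+1}^\perp$ satisfies $w(P_{Y_i}K)=\widetilde O(\sqrt{n_i}\,r_i)$.*

*(b) There are a point $o_i\in P_{E_i}K$ and a subspace $S_i\subset E_i$ of dimension $\lceil n_i/2\rceil$ such that $P_{E_i}K-o_i$ contains at least $90\%$ of the sphere of radius $r_i$ in $S_i$.*

*Moreover,*

$$\mathcal N':=d+\max_in_i\min\{n_i,r_i/\sqrt\varepsilon\}=\widetilde\Theta(d+\mathcal N).$$

We can now state the main result.

**Theorem 4.8.** *Let $K\subset\mathbb R^d$ be any convex body, and let $\mathbf M\succ0$ and $\varepsilon>0$. Under Assumptions 2.1 and 2.2, for every $\varphi$,*

$$\mathcal Q_\varphi=\widetilde O(d+\mathcal N).$$

*If $\varphi$ is zero or the indicator of $K$, then*

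$$d+\mathcal Q_\varphi=\widetilde\Theta(d+\mathcal N).$$

*The lower bound holds already for quadratic $f$, even if function values may also be queried.*

**Remark 4.9.** At resolution $\delta$, the body behaves like a ball of radius $\delta$ in dimension $H(\delta)$. On such a ball, acceleration costs $H(\delta)\delta/\sqrt\varepsilon$ queries and cutting planes cost about $H(\delta)^2$. Theorem 4.8 says that one algorithm pays the smaller price at every resolution simultaneously.

## 5. Examples

We report no experiments. Instead we evaluate (2) in three cases.

**Corollary 5.1.** *Let $\varepsilon\le1$, and let $\varphi$ be zero or the indicator of $K$. Then $d+\mathcal Q_\varphi$ has the following order, up to logarithmic factors. Constants in the second row may depend on $a$.*

| $K$ | $\mathbf M$ | $d+\mathcal Q_\varphi$ |
|---|---|---|
| Euclidean unit ball | eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ | $d+\sum_i\min\{i,\sqrt{\lambda_i/\varepsilon}\}$ |
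| unit $\ell_1$ ball | $\mathrm{diag}(i^{-a})$, fixed $a\ge1$ | $d+\min\{d^2,\varepsilon^{-2/(a+3)}\}$ |
| $\{0\le x_1\le\dots\le x_d\le1\}$ | $\mathbf I/d$ | $d+\min\{d^2,\varepsilon^{-1/2}\}$ |

Take the second row with $a=3$ and $\varepsilon=d^{-3}$. The importance-sampling bound $\sum_i\sqrt{\mathbf M_{ii}/\varepsilon}$ is of order $d^{3/2}$. Cutting planes and the accelerated $\ell_1$ rate $\sqrt{d/\varepsilon}$ both give order $d^2$. Corollary 5.1 gives $\widetilde O(d)$, the cost of polylogarithmically many gradients.

## 6. Conclusion and Future Work

For a known smoothness matrix and a known convex body containing the solution, the entropy of the preconditioned body determines the complexity of gradient sketching, up to logarithms and one gradient.

Several questions remain. Our algorithm uses exponentially large test sets, and we do not know a polynomial-time version. We have not analyzed finite-difference or noisy queries, or an unknown $\mathbf M$. We also do not claim optimality for each individual regularizer, since curvature of $\varphi$ can make a problem easier than its domain suggests.

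## A. Several Useful Lemmas

We use three classical facts about log-concave measures.

- Marginals are log-concave (Prékopa).
- A halfspace containing the mean has mass at least $1/e$ (Grünbaum).
- A density proportional to $e^{-\psi-\|x\|^2/2}$, with $\psi$ convex and possibly infinite, satisfies $\operatorname{Var}u\le\mathbb E\|\nabla u\|^2$ (Brascamp–Lieb). In particular, its covariance is at most $\mathbf I$.

**Lemma A.1** (Sudakov and dual Sudakov inequalities; Ledoux and Talagrand, 1991, Section 3.3). *An $r$-separated subset of $Z$ has at most $\exp(O(w(Z)^2/r^2))$ points. If $Z$ is symmetric, the Euclidean unit ball has an $r$-net of at most this size in the seminorm $h_Z$.*

**Lemma A.2** (Bizeul and Klartag, 2025, with E. Milman, 2015). *For every convex body $K\subset\mathbb R^m$ there are an interior point $o$ and a matrix $\mathbf A\succ0$ such that*

$$\mathbb E\|\mathbf A\xi\|_{K-o}\le1,\qquad w(\mathbf A^{-1}K)\le Cm\log^C(m+2).$$

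*Here $\|\cdot\|_{K-o}$ is the gauge of $K-o$, and $C$ is absolute.*

**Lemma A.3** (Dorn et al., 2026, Theorem 2.1). *Let $\varepsilon\le r^2/32$. Consider the $1$-smooth positive definite quadratics on $\mathbb R^m$ whose minimizer has norm at most $r$. A randomized algorithm that finds an $\varepsilon$-minimizer of each with probability at least $2/3$ needs at least $\frac m{4096}\min\{m,r/\sqrt\varepsilon\}$ exact function values.*

The next lemma is a special case of a comparison theorem of Bizeul and Klartag. We include a proof.

**Lemma A.4.** *For $X$ as in Lemma 4.2 and any finite $\Theta\ni0$,*

$$w(\Theta)\le O(\sqrt{\log4d})\,\mathbb E\,h_\Theta(X).$$

*Proof.* Run stochastic localization on the law of $X$, driven by a Brownian motion $\mathsf B$. Let $m_t$ and $\mathbf A_t$ be the mean and covariance of the localized measure. Then

$$dm_t=\mathbf A_t\,d\mathsf B_t,\qquad d\mathbf A_t=\sum_i\mathbf H_i\,d\mathsf B_{t,i}-\mathbf A_t^2\,dt,$$

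where $\mathbf H_i=\mathbb E_t[Y_iYY^\top]$ and $Y=X-m_t$. The Brascamp–Lieb inequality applies to each localized measure, so $\mathbf A_t\preceq\mathbf I$.

For a unit vector $v$ put $\mathbf S=\mathbb E_t[\langle Y,v\rangle YY^\top]$. Then

$$\sum_i\|\mathbf H_iv\|^2=\|\mathbf S\|_F^2=\mathbb E_t[\langle Y,v\rangle Y^\top\mathbf SY]\le\sqrt{\operatorname{Var}_t(Y^\top\mathbf SY)}\le2\|\mathbf S\|_F.$$

Hence $\sum_i\mathbf H_i^2\preceq4\mathbf I$.

Take $t_0=c/\log4d$ with $c$ small. By matrix martingale concentration (Bacry et al., 2018), the martingale part of $\mathbf A_t$ reaches norm $1/8$ before time $t_0$ with probability at most $2d\,e^{-\Omega(1/t_0)}\le1/2$. Let $\tau$ be the first time that $\lambda_{\min}(\mathbf A_t)=1/4$, capped at $t_0$. It follows that $\Pr(\tau<t_0)\le1/2$.

Put $N=m_\tau+(\mathsf B_{t_0}-\mathsf B_\tau)/4$. This is a stochastic integral whose integrand is always at least $\mathbf I/4$. Itô's formula for $\mathbb E\,h_\Theta(x+\sqrt{t_0-t}\,\xi/4)$, which is convex in $x$, gives

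$$\mathbb E\,h_\Theta(N)\ge\sqrt{t_0}\,w(\Theta)/4.$$

Subadditivity and Jensen's inequality give

$$\mathbb E\,h_\Theta(N)\le\mathbb E\,h_\Theta(X)+\sqrt{t_0}\,w(\Theta)/8.$$

Combining the two bounds proves the lemma. ∎

**Lemma A.5.** *Let $Z$ be symmetric, let $\|g_i\|\le1$, and let the $u_i$ be independent standard Gaussians. For fixed weights $\alpha$ and $q\ge2$, with probability at least $1-e^{-q}$,*

$$h_Z\Big(\sum_i\alpha_i(u_iu_i^\top-\mathbf I)g_i\Big)=O(q\|\alpha\|w(Z)).$$

*Proof.* Let $u_i'$ be independent copies. By Jensen's inequality, replacing $\mathbf I$ by $u_i'u_i'^\top$ does not decrease the $L^q$ norm. By rotation invariance, $u_iu_i^\top-u_i'u_i'^\top$ has the law of $u_iu_i'^\top+u_i'u_i^\top$.

Each of the two resulting sums has the law of $(\sum_i\alpha_i^2\langle u_i',g_i\rangle^2)^{1/2}\xi$, with $\xi$ independent. The scalar factor has $L^q$ norm $O(\sqrt q\|\alpha\|)$, and $h_Z(\xi)$ has $L^q$ norm $O(\sqrt q\,w(Z))$. Markov's inequality finishes the proof. ∎

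## B. Proof of Important Lemmas

### B.1. Proof of Lemma 4.1

Put $\Gamma=\mathbf C\mathbf C^\top$. The private columns give $\Gamma\succeq\mathbf I$. Call a concave function *regular* if adding $\frac12s^\top\Gamma^{-1}s$ makes it convex.

We have

$$\Psi(s)=\tfrac12\|\vartheta\|^2+\log\Pr\{N(\mathbf C\vartheta,\Gamma)\le b+s\}.$$

This function is concave by Prékopa's theorem. Translating the integration variable by $s$ shows that $\Psi(s)+\frac12s^\top\Gamma^{-1}s$ is a logarithmic Laplace transform. Thus $\Psi$ is regular.

Differentiating in $\vartheta$ shows that the tilted Gaussian measure restricted to $\{\mathbf C\zeta\le b\}$ has mean $\vartheta-\mathbf C^\top\nabla\Psi(0)$.

We maintain the invariant that $U$ is regular and $\Psi\le U\le\Psi+r$. Regularity means that

$$U^*(\nu)=\sup_s\{U(s)-\langle\nu,s\rangle\}$$

is $1$-strongly convex in the $\Gamma$-norm. Its minimum value is $U(0)$, attained at $\mu$.

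*Freeze.* The function $U^*$ increases by $\frac12(\alpha-\langle c,\nu\rangle)^2$, and $\Gamma$ increases by $cc^\top$. Regularity is therefore preserved, and $\mu$ and $U(0)$ are unchanged.

The new value of $\Psi(s)$ is $\log\int e^{\phi(u)}du/\sqrt{2\pi}$, where

$$\phi(u)=\Psi(s-uc)+\alpha u-u^2/2.$$

Since $1\le-\phi''\le1+\|c\|^2$, this value lies between $\max\phi-\frac12\log(1+\|c\|^2)$ and $\max\phi$. So the invariant holds with the increased debt.

*Relax.* The new function $U'$ is regular. It satisfies $\Psi\le U'\le\Psi+r-1$ and $U-1\le U'\le U$. Hence $U^*-1\le U'^*\le U^*$. Adding the strong convexity inequalities at the two minimizers gives $\delta^\top\Gamma\delta\le1$.

*Cut.* Here $U=\Psi$, so $m$ is the mean of the restricted measure. The new private coordinate is independent of the others and has mean zero. The product of the new row with $m$ is

$$\langle g_t,z_t-\tilde z_t\rangle+\langle\tilde g_t,\tilde z_t\rangle=b_t.$$

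The cut thus passes through the mean and retains a fraction of the mass between $1/e$ and $1-1/e$. Consequently $U(0)$ drops by more than $0.45$.

The covariance before the cut is at most $\mathbf I$. By Cauchy–Schwarz the mean moves by at most $\sqrt e<2$. This displacement is $-\mathbf C^\top\delta$.

*Size bounds.* Freezing appends a zero to $m$, so $\|m\|\le2T$ throughout.

The initial and private columns give $\Gamma\succeq\mathbf I+\widetilde{\mathbf G}\widetilde{\mathbf G}^\top$. Hence labels have norm at most $2B\Lambda$, and heavy entries are at most $4BR\Lambda$ in absolute value. It follows that $\|z_t\|=e^{O(\ell)}$ and that each freeze adds $O(\ell)$ debt.

So all but $O(q\ell)$ steps are cuts. At the end,

$$U(0)\le-0.45\,T+O(q\ell).\tag{7}$$

*Comparison with $y$.* Let $y$ satisfy (3), and put $s=-\mathbf Gy$. Every entry of $b+s$ is at least $\ell$. The symmetry $\zeta\mapsto-\zeta$ gives

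$$\Psi(s)\ge\log\Pr\{\|\mathbf C\zeta\|_\infty\le\ell\}.$$

The non-heavy columns contribute variance at most $2$ to each row. With probability at least $1/2$, all these contributions are at most $\ell/2$ in absolute value. Independently, with probability $e^{-O(q\ell)}$, every heavy coordinate satisfies $|\zeta_i|\le1/(4qBR\Lambda)$. Thus $\Psi(s)\ge-O(q\ell)$.

By concavity,

$$U(0)\ge U(s)-\langle\mu,s\rangle\ge\langle\mathbf G^\top\mu,y\rangle-O(q\ell).$$

Combine this with (7). ∎

### B.2. Proof of Lemma 4.2

Let $\mathcal L(\theta)=\log\mathbb Ee^{\langle\theta,X\rangle}$. It is convex and nonnegative, and $\mathcal L(0)=0$. Put $\Theta^*=\{\mathcal L\le p\}$.

For every finite $\Theta\subset\Theta^*$ containing zero,

$$\mathbb E\,h_\Theta(X)\le\log\sum_{\theta\in\Theta}e^{\mathcal L(\theta)}\le p+\log|\Theta|.$$

Lemma A.4 therefore gives

$$w(\Theta)=O\big(\ell(p+\log|\Theta|)\big).\tag{8}$$

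Suppose such a set is $C\ell\sqrt p$-separated and has $\lfloor e^p\rfloor+1$ points. By Lemma A.1 its width is $\Omega(C\ell p)$. This contradicts (8) when $C$ is large.

Hence a maximal $C\ell\sqrt p$-separated subset $\Theta\ni0$ of $\Theta^*$ has at most $e^p$ points and width $O(\ell p)$. By maximality,

$$h_{\Theta^*}(b)\le h_\Theta(b)+C\ell\sqrt p\,\|b\|.$$

Suppose the right side is at most $p$. For $\theta\in\Theta^*$ we then have $\langle\theta,b\rangle-\mathcal L(\theta)\le p$. Every other $\theta$ equals $t\theta_0$ with $t>1$ and $\mathcal L(\theta_0)=p$. Convexity gives $\mathcal L(\theta)\ge tp\ge\langle\theta,b\rangle$. Therefore $I_X(b)\le p$. ∎

### B.3. Proof of Lemma 4.3

Jensen's inequality gives $\Phi(a,\mathbf Q)\ge h(a)$. Taking $X=\xi$ gives $\Phi(0,\mathbf I)\le n$.

After a repair, use the old minimizer as a candidate in (4). Its relative entropy changes by

$$\tfrac12\operatorname{Var}\langle u,X\rangle-\tfrac12\log2<-0.09.$$

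For the last claim, let $X_b$ be the exponential tilt of $X$ with mean $b$. It exists because $X$ has full support and a finite Laplace transform, and $\mathrm{KL}(X_b\|X)=I_X(b)$. Write $\gamma=N(0,\mathbf Q^{-1})$. Formula (5) gives

$$\mathbb E\,h(a+X_b)+\mathrm{KL}(X_b\|\gamma)=\Phi(a,\mathbf Q)+\langle v,b\rangle+I_X(b).$$

Also $\mathrm{KL}(X_b-b\,\|\,\gamma)=\mathrm{KL}(X_b\|\gamma)-\frac12b^\top\mathbf Qb$. Use $X_b-b$ as a candidate for $\Phi(a+b,\mathbf Q)$. ∎

### B.4. Proof of Lemma 4.4

*A fixed family of directions.* For each nonzero $Z\in\mathcal Z$ and each $0\le i\le\lceil\log_2\sqrt T\rceil$, fix a net of $Z$ at Euclidean distance

$$\eta_i=2^{-i}w(Z)/\sqrt T.$$

By Lemma A.1 it can be taken to have $e^{O(4^iT)}$ points.

Let $\mathcal T_0$ consist of the normalized nonzero points of all the nets with $i=0$. For $i\ge1$, let $\mathcal T_i$ consist of the normalized nonzero differences between points of the nets $i$ and $i-1$ of the same set. Then $\log|\mathcal T_i|=O(4^iT)$. Give each $\theta\in\mathcal T_i$ the weight $\pi(\theta)=2^{-i-1}/|\mathcal T_i|$.

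*The choice of $\tilde g_t$.* Put $\chi(x)=\min\{x^2,1\}$. For a unit vector $\theta\in E$ and $0\le x\le1$, Bernstein's inequality gives, conditionally on the past and on $g_t$,

$$\Pr\{|\langle\hat g_t-g_t,\theta\rangle|\ge x\}\le2e^{-cTx^2}.$$

With $\kappa=cT/2$, it follows that

$$\mathbb E\exp\big(\kappa\chi(\langle\hat g_t-g_t,\theta\rangle)\big)\le3.$$

Subject to the two required constraints, choose $\tilde g_t\in E$ to minimize

$$\sum_\theta\pi(\theta)\exp\Big(\kappa\sum_{s\le t}\chi(\langle\hat g_s-\tilde g_s,\theta\rangle)\Big).$$

The vector $Pg_t$ is feasible, so this sum grows in conditional expectation by a factor of at most $3$ per cut. The same holds for the sum with every $\tilde g_s$ replaced by $g_s$. With probability at least $1-2e^{-T}$, both sums end below $(3e)^T$.

If $|x-y|\le2$, then $(x-y)^2\le4(\chi(x)+\chi(y))$. On the event just described we therefore have

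$$\|(\mathbf G-\widetilde{\mathbf G})\theta\|^2\le\frac8\kappa\Big(T\log(3e)+\log\frac1{\pi(\theta)}\Big)=O(4^i)\qquad(\theta\in\mathcal T_i).$$

This bound also holds at earlier times, when the matrices have fewer rows.

*Chaining.* Write $\theta\in Z$ as its nearest point in the coarsest net, plus the differences of successive nearest net points, plus a remainder. Apply $\mathbf G-\widetilde{\mathbf G}$ to each term.

- The first term contributes $O(\|\theta\|+\eta_0)$.
- Each of the $O(\ell)$ differences contributes $O(2^i\eta_i)=O(\eta_0)$.
- The remainder has norm at most $\eta_0/\sqrt T$. The matrix has norm at most $2\sqrt T$ on $E$, so the remainder contributes $O(\eta_0)$.

Summing gives the claim. ∎

### B.5. Proof of Lemma 4.5

Work on the event of Lemma 4.4. The estimates below apply to every window completed during the run.

*Consequences of freezing.* Let $\delta$ be the change in $\mu$ during a leaf. Lemma 4.1 gives

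$$\|\delta\|^2+\|\widetilde{\mathbf G}^\top\delta\|^2\le4B^2.$$

As rows are added, the column frozen after this leaf remains equal to $\Lambda(\mathbf I+\widetilde{\mathbf G}\widetilde{\mathbf G}^\top)\delta$. So the change $\delta'$ during any later leaf satisfies

$$|\delta'^\top(\mathbf I+\widetilde{\mathbf G}\widetilde{\mathbf G}^\top)\delta|\le2B/\Lambda.$$

For a window of $p$ leaves, summing over pairs of leaves gives

$$\|\Delta_W\|^2+\|\widetilde{\mathbf G}^\top\Delta_W\|^2\le9B^2p.\tag{9}$$

In the same way, the heavy columns of $V$ and $V_0$ give

$$\|A_W-\Pi_WA_W\|\le2T/\Lambda,\qquad\|P_{V_0}\mathbf G^\top\mu\|\le2T/\Lambda.\tag{10}$$

*Accuracy of the inputs.* For $\theta\in Z_W$, Lemma 4.4 and (9) give

$$\begin{aligned}\langle A_W,\theta\rangle&=\langle\widetilde{\mathbf G}^\top\Delta_W,\theta\rangle+\langle\Delta_W,(\mathbf G-\widetilde{\mathbf G})\theta\rangle\\&\le c_1B\sqrt p\,\|\theta\|+O(B\ell\omega_p).\end{aligned}\tag{11}$$

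This fixes $c_1$. There is no circularity, because the bound on $|\mathcal Z|$ does not depend on $c_1$ or $c_2$.

Let $b$ range over the ball of radius $\rho\sqrt p$ in the range of $\Pi_W$. The minimax theorem and (11) give

$$\min_bh_{Z_W}(A_W-b)=\max_{\theta\in Z_W}\{\langle A_W,\theta\rangle-\rho\sqrt p\,\|\theta\|\}=O(B\ell\omega_p).$$

So some point of $\mathcal A_W$ is within $O(B\ell\omega_p)$ of $A_W$ in the seminorm $h_{Z_W}$.

The sketches forming $\hat A_W$ are drawn after $Z_W$ and $\Delta_W$ are fixed. Their weights have norm $\|\Delta_W\|/\sqrt p\le3B$. Apply Lemma A.5 with $q$ a large multiple of $\ell$, and take a union bound over windows. Except with probability $e^{-2\ell}$, every estimate satisfies

$$h_{Z_W}(\hat A_W-A_W)=O(B\ell\omega_p).$$

By the choice of $\bar A_W$,

$$h_{Z_W}(\bar A_W-A_W)=O(B\ell^2p).\tag{12}$$

For leaves, where $\bar A_W=0$, the bound (12) follows directly from (11).

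*Growth of the potentials.* Let $W$ have level $j\ge1$, and let $\theta\in\Theta_W$. For each $W'\in\{W,W_1,W_2\}$ we have $\Pi_{W'}\theta\in Z_{W'}$ and $\Pi_{W'}\bar A_{W'}=\bar A_{W'}$. Since $\|\theta\|=O(\ell p)$, the bounds (10) and (12) imply

$$|\langle\theta,\bar A_{W'}-A_{W'}\rangle|=O(B\ell^2p).$$

Now $A_W=A_{W_1}+A_{W_2}$, so the true increments cancel in (6). Thus

$$h_{\Theta_W}(R_W)=O(B\ell^2p),\qquad\|R_W\|\le3\rho\sqrt p.$$

Choose $c_2$ large enough that $b=R_W/\beta$ satisfies the hypothesis of Lemma 4.2.

The subspace $V$ only grows, so $b$ lies in the range of $\Pi_W$. It is therefore orthogonal to the vector $v$ of (5) and to all repair directions used up to the opening of $W$. In particular $\mathbf Q_j^{1/2}b=b$, and

$$I_X(b)=I_{\mathbf Q_j^{1/2}X}(b)\le p.$$

By Lemma 4.3, closing $W$ increases $\Phi(a_j,\mathbf Q_j)$ by at most $p$.

At each level the potential starts at most $n$, increases by at most $n$ in total, and stays nonnegative. Hence there are at most $23n$ repairs per level, and $h(a_j)\le2n$.

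It follows that $\dim V\le24nJ$. The number of heavy columns is at most $k+24nJ+n=O(n\ell)<T$, so the algorithm does not stop early.

*Telescoping.* Summing (6) over all windows gives $\bar A_{\rm root}=\beta\sum_ja_j$. Therefore

$$h(\bar A_{\rm root})\le2\beta nJ=O(\ell^3T).$$

Finally, $A_{\rm root}=P\mathbf G^\top\mu$ and $\Pi_{\rm root}K_1\subset Z_{\rm root}$. The bounds (10) and (12) give $h(A_{\rm root}-\bar A_{\rm root})=O(\ell^2T)$.

The total failure probability is at most $2e^{-T}+e^{-2\ell}\le e^{-\ell}$. ∎

### B.6. Proof of Lemma 4.7

*Construction.* Apply Lemma A.2 to $P_{E_i}K$ inside $E_i$, obtaining $o_i$ and $\mathbf A$. Let $E_{i+1}$ and $S_i$ be spanned by the top $\lfloor n_i/2\rfloor$ and the top $\lceil n_i/2\rceil$ eigenvectors of $\mathbf A$, respectively. Let $\alpha_i$ be the $\lceil n_i/2\rceil$-th largest eigenvalue, and put

$$r_i=\alpha_i\sqrt{n_i}/20.$$

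Centered Gaussian expectations of convex functions increase with the covariance. Since $P_{Y_i}\preceq\alpha_i^2\mathbf A^{-2}$, we get $w(P_{Y_i}K)=\widetilde O(\alpha_in_i)$. This is (a).

Since $\alpha_i^2P_{S_i}\preceq\mathbf A^2$, the expected gauge of $\alpha_iP_{S_i}\xi$ is at most one. Also $\mathbb E\|P_{S_i}\xi\|\ge\sqrt{n_i}/2$. A uniform point on the sphere of radius $r_i$ in $S_i$ thus has expected gauge at most $1/10$. Markov's inequality gives (b).

*The bound $\mathcal N'=O(d+\mathcal N)$.* A ball of radius $r_i/10$ covers at most a fraction $\frac12\cdot10^{1-\dim S_i}$ of the sphere in (b). Hence $H(r_i/10)\ge n_i/4$, and $\mathcal N'\le d+40\mathcal N$.

*The bound $\mathcal N=\widetilde O(\mathcal N')$.* If $n_i>\sqrt{\mathcal N'}$, the definition of $\mathcal N'$ forces $n_ir_i\le\mathcal N'\sqrt\varepsilon$. Part (a) then gives

$$w(P_{Y_i}K)=\widetilde O\big(\mathcal N'\sqrt{\varepsilon/n_i}\big).\tag{13}$$

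Given $s\ge\sqrt{\mathcal N'}$, take the first $E_i$ of dimension at most $s$. By (13), the projection of $K$ onto $E_i^\perp$ has width $\widetilde O(\mathcal N'\sqrt{\varepsilon/s})$. Cover this projection using Lemma A.1, and cover $P_{E_i}K$ by the volume bound. For $\delta\ge\sqrt\varepsilon$ we obtain

$$H(\delta)=\widetilde O\Big(s+\frac{\mathcal N'^2\varepsilon}{s\delta^2}\Big).$$

Choose $s=\max\{\sqrt{\mathcal N'},\,\mathcal N'\sqrt\varepsilon/\delta\}$. Then $H(\delta)=\widetilde O(s)$, so the corresponding term of (2) is $\widetilde O(\mathcal N')$.

For $\delta<\sqrt\varepsilon$, the volume bound gives

$$H(\delta)\frac\delta{\sqrt\varepsilon}\le d\,\frac\delta{\sqrt\varepsilon}\log(1+2D/\delta)\le d\log(1+2D/\sqrt\varepsilon).\qquad\blacksquare$$

## C. Proof of Main Theorems

### C.1. Proof of Theorem 4.6

The initial sketches cost at most $T^2$ queries. The heavy columns, offsets and constraints on the $\tilde g_t$ cost $O(T^2)$. Closing a window of $p$ leaves costs at most $Tp$, for a total of at most $TnJ\le T^2$.

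Work on the event of Lemma 4.5, and let $y$ be any target. Since $h=\ell^4h_{K_0}$,

$$|\langle\mathbf G^\top\mu,y\rangle|\le\ell^{-4}h(P\mathbf G^\top\mu)+2TR/\Lambda=O(T/\ell).$$

If $y$ satisfied (3), Lemma 4.1 would give

$$\langle\mathbf G^\top\mu,y\rangle\le-0.45\,T+O(n\ell^2)=-0.45\,T+O(T/\ell).$$

These bounds are incompatible when $\ell$ exceeds an absolute constant. ∎

### C.2. Proof of Theorem 4.8

A linear change of variables and a translation allow us to assume $\mathbf M=\mathbf I$ and $0\in K$. By Lemma 4.7, it suffices to prove the bounds with $\mathcal N'$ in place of $d+\mathcal N$.

**Upper bound.** Put $\ell=\lceil C\log(3d+D^2/\varepsilon)\rceil$ with $C$ large.

One proximal gradient step from zero costs $d$ queries. It gives a point within distance $D$ of $x^*$ whose objective gap is at most $D^2/2$. It then suffices to perform $O(\ell)$ stages of the following kind:

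> Given $\bar x$ with gap at most $\Delta$, where $\varepsilon\le\Delta\le D^2$, find a point with gap at most $\Delta/2$.

*Step 1: removing the regularizer.* Query $\bar g=\nabla f(\bar x)$, using $d$ queries, and define

$$\bar F(x)=f(x)+\min_y\{\varphi(y)+\langle\bar g,y-x\rangle+8\|y-x\|^2\}.$$

Let $y(x)$ be the minimizer. The function $\bar F$ is convex and $17$-smooth, and $\bar F\le F$. Each of its directional derivatives costs one query.

Put $g^*=\nabla f(x^*)$ and $F^*=F(x^*)$. The functions

$$e_f(x)=f(x)-f(x^*)-\langle g^*,x-x^*\rangle,$$

$$e_\varphi(x)=\varphi(x)-\varphi(x^*)+\langle g^*,x-x^*\rangle$$

are nonnegative and sum to $F-F^*$. Smoothness gives

$$\|\bar g-g^*\|^2\le2\Delta,\qquad e_f(y)\le2e_f(x)+\|y-x\|^2.$$

For $y=y(x)$ we therefore have

$$\begin{aligned}\bar F(x)-F^*&=e_f(x)+e_\varphi(y)+\langle\bar g-g^*,y-x\rangle+8\|y-x\|^2\\&\ge e_f(x)+e_\varphi(y)+4\|y-x\|^2-\Delta/8\\&\ge\tfrac12(F(y)-F^*)-\Delta/8.\end{aligned}$$

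Thus $\inf\bar F\ge F^*-\Delta/8$. Moreover, any $x$ with $\bar F(x)\le\bar F(x^*)+\Delta/8$ completes the stage: the point $y(x)$ has gap at most $\Delta/2$ and lies within $\sqrt\Delta$ of $x$.

Rescale by putting

$$\sigma=\sqrt{\Delta/17},\qquad f_1(x)=\bar F(\sigma x)/\Delta,\qquad x^\circ=x^*/\sigma.$$

The function $f_1$ is $1$-smooth. Its value at the starting point $\bar x/\sigma$ is within $2$ of its infimum. All iterates below stay in this sublevel set, where $\|\nabla f_1\|\le2$. We need a point with $f_1(x)\le f_1(x^\circ)+1/8$.

*Step 2: the preconditioner.* Let $V_0$ be the first $E_i$ of dimension at most $\sqrt{\mathcal N'}$. On $E=V_0^\perp$, define

$$\Sigma=\frac1{\log_2(2d)}\sum_{i:\ n_i>\sqrt{\mathcal N'}}\frac{P_{Y_i}}{n_i}.$$

Then $\mathrm{tr}\,\Sigma\le1$, and (13) gives

$$w\big(\Sigma^{-1/2}P(K-K)\big)=\widetilde O(\mathcal N'\sqrt\varepsilon).$$

Since $\sigma\ge\sqrt{\varepsilon/17}$, we can choose $k=\widetilde O(\sqrt{\mathcal N'})$ such that $k\ge\sqrt{\mathcal N'}$ and the set

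$$K_0=\Sigma^{-1/2}P(K-K)/(k\sigma)$$

has width at most $k$. Put

$$\mathbf A=P_{V_0}+\Sigma^{1/2}P,\qquad\tau=\frac1{32k\ell},\qquad R=\max\{1/\tau,\,D/\sigma\}.$$

Then $y^\circ=\mathbf A^{-1}x^\circ/k$ is a target. Since $\mathcal N'\le2d^2$, we have $\ell\ge\log(dkR)$ when $C$ is large.

*Step 3: producing cuts.* Run Algorithm 1 while maintaining a current point $x$. When it announces $z$, put $z'=k\mathbf Az$ and repeat the following two operations.

(i) Move $x$ along the segment to $z'$, without increasing $f_1$, until

$$\langle\nabla f_1(x),z'-x\rangle\ge-1/16.$$

If the derivative along the segment is nonnegative at its start, stay there. If it is nonpositive at its end, move there. Otherwise bisect on its sign and take the left endpoint. By smoothness, $O(\log(2+\|z'-x\|))$ queries suffice.

(ii) Draw $O(\ell)$ directions $u\sim N(0,\Sigma)$. If one of them has $\|u\|\le2$ and $|\langle u,\nabla f_1(x)\rangle|\ge\tau$, set

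$$x\leftarrow x-\frac{\langle u,\nabla f_1(x)\rangle}{\|u\|^2}\,u$$

and return to (i). Otherwise give Algorithm 1 the cut

$$g=\mathbf A\nabla f_1(x)/(2\tau).$$

Any later inner product with $g$ is one query at the stored point $x$.

Each descent in (ii) lowers $f_1$ by at least $\tau^2/8$. So there are at most $16/\tau^2=\widetilde O(k^2)$ descents in the entire stage.

Each descent has length at most $2$, and announced points have norm $e^{O(\ell)}$. Hence all points in all stages have norm $e^{O(\ell)}$, and each execution of (i) costs $O(\ell)$ queries.

Suppose $\|\Sigma^{1/2}P\nabla f_1(x)\|>2\tau$. Then each direction in (ii) succeeds with probability at least $0.6-0.25>1/3$. With a suitable constant in the number of directions, a union bound shows that all returned cuts satisfy $\|Pg\|\le1$, except with probability $e^{-\ell}$. We always have $\|g\|\le1/\tau\le R$.

*Step 4: correctness and cost.* Suppose the final point has $f_1(x)>f_1(x^\circ)+1/8$. Then the same was true at every earlier point. By convexity and (i), every cut satisfies

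$$\langle g,z-y^\circ\rangle=\frac{\langle\nabla f_1(x),z'-x^\circ\rangle}{2\tau k}\ge\frac{1/8-1/16}{2\tau k}=\ell.$$

This means that the player lost the cut game. By Theorem 4.6, the stage therefore succeeds with probability at least $1-2e^{-\ell}$.

A stage costs $d+\widetilde O(k^2)=\widetilde O(\mathcal N')$ queries. We stop any run that exceeds this budget. A union bound over the $O(\ell)$ stages gives success probability at least $3/4$.

**Lower bound.** Let $\varphi$ be zero or the indicator of $K$. Consider a successful algorithm with budget $\mathcal Q$, which may also query function values.

Terms of $\mathcal N'$ with $r_i^2<32\varepsilon$ are at most $6d$. So fix $i$ with $r_i^2\ge32\varepsilon$.

Let $\phi$ be a quadratic as in Lemma A.3, with $m=\dim S_i$, $r=r_i$ and minimizer $x_\phi$. Draw a uniformly random isometry $\mathbf O:S_i\to\mathbb R^m$, and put

$$f(x)=\phi\big(\mathbf OP_{S_i}(x-o_i)\big).$$

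This is a $1$-smooth convex quadratic.

By Lemma 4.7(b) and convexity, $o_i+\mathbf O^{-1}x_\phi$ belongs to $P_{E_i}K$ with probability at least $0.9$. In that event $f$ has a global minimizer in $K$. Running the algorithm on $f$ then yields an $\varepsilon$-minimizer of $\phi$ with overall probability at least $0.9\cdot0.75>2/3$.

Every query to $f$ can be answered with at most two values of $\phi$, because central differences are exact for quadratics. Lemma A.3 gives

$$\mathcal Q=\Omega\big(n_i\min\{n_i,r_i/\sqrt\varepsilon\}\big).$$

Taking the maximum over $i$ proves $d+\mathcal Q=\Omega(\mathcal N')$. ∎

## D. Proof of Main Corollaries

### D.1. Proof of Corollary 5.1

In each example we give a nonincreasing sequence $s_1,\dots,s_d$ with two properties:

- $H(cs_k)\ge k$ for an absolute constant $c>0$;
- $H(\delta)=\widetilde O(k)$ whenever $\delta\ge\max\{2s_k,\sqrt\varepsilon\}$.

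Together with the volume bound in dimension $d$, these imply

$$d+\mathcal N=\widetilde\Theta\Big(d+\max_{k\le d}k\min\{k,s_k/\sqrt\varepsilon\}\Big).\tag{14}$$

*Euclidean ball.* Take $s_k=\sqrt{\lambda_k}$. The ellipsoid $\mathbf M^{1/2}K$ contains a $k$-dimensional ball of radius $s_k$. It also lies within distance $s_k$ of a $k$-dimensional subspace. Both properties follow from volume bounds. The maximum in (14) agrees with $\sum_i\min\{i,s_i/\sqrt\varepsilon\}$ up to a factor $O(\log2d)$.

*The $\ell_1$ ball.* Take $s_k=k^{-(a+1)/2}$. The first $k$ coordinates of $\mathbf M^{1/2}K$ contain a ball of radius $s_k$. Its projection onto the remaining coordinates has width $O(k^{-a/2}\sqrt{\log2d})$. Lemma A.1 gives

$$H(\delta)=\widetilde O(k+k^{-a}/\delta^2),$$

which proves the second property. For $a\ge1$, the maximum in (14) has order $\min\{d^2,\varepsilon^{-2/(a+3)}\}$.

*Monotone vectors.* Take $s_k=1/k$. Uniformly bounded monotone functions have entropy $O(1/\delta)$ in $L^2$ of any probability measure (van der Vaart and Wellner, 1996, Theorem 2.7.5). This gives the second property.

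For the first, consider vectors that are constant on $k$ nearly equal consecutive blocks, with the $i$-th value in $[(i-1)/k,\,i/k]$. In the $\mathbf M$-norm they form a $k$-dimensional box with sides $\Omega(k^{-3/2})$. Comparing volumes gives $H(c/k)\ge k$. The maximum in (14) is $\min\{d^2,\varepsilon^{-1/2}\}$.

Theorem 4.8 now gives the three rows. ∎
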